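\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{cov}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\RG}{\mathsf{R}_{\mathsf{GLRT}}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Threshold of the Generalized Likelihood\\ Ratio Test for Unlabeled Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
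\maketitle

\begin{abstract}
A natural way to decide whether two unlabeled databases, each with $n$ records and $d$ features, are dependent is to align them as well as possible and threshold the score of the best alignment. This is the generalized likelihood ratio test (GLRT). We determine how much dependence it needs, up to an additive constant. Let $\chi^2=\sum_{i\geq1}\lambda_i^2$, where the $\lambda_i$ are the nontrivial singular values of the likelihood kernel. For a general class of distributions, including the Gaussian and Bernoulli models, and for $d$ at least a fixed power of $\log n$, the transition occurs at
\[
d\chi^2=(3-2\sqrt2)\Big(\log n+\tfrac{1}{\sqrt2}\log\log n\Big)+O(1).
\]
Below this window no choice of threshold beats random guessing. Inside it the GLRT achieves weak but not strong detection, and above it the error vanishes. Thus the GLRT is suboptimal by a factor of order $\log n$, yet it succeeds with less than one eleventh of the signal required by its previous analysis. In the Gaussian model we also locate the threshold of the Wasserstein test, which is larger by $(\sqrt2-1)\log\log n$.
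\end{abstract}

\section{Introduction}

Suppose that two files may describe the same individuals, but carry no identifiers. An analyst who wants to know whether they are related can link the records first, and then ask whether the best linkage is too good to be due to chance. When linkages are scored by their log-likelihood, this procedure is the generalized likelihood ratio test (GLRT), and its statistic is the value of a linear assignment problem.

The underlying model goes back to \cite{DFG}, and is known as the broken sample problem \cite{BH} or the database alignment problem \cite{CMK}. Its information-theoretic limits are well understood in the Gaussian case, with $n$ records, $d\gg\log n$ features and correlation $\rho$. Almost exact recovery of the alignment becomes possible at $d\rho^2\approx2\log n$, and exact recovery at $d\rho^2\approx4\log n$; see \cite{DCK} and \cite[Section 2.5]{JWX}. Detection with vanishing error is possible if and only if $d\rho^2\to\infty$ \cite{KN,EH,JWX}, and a simple sum test attains this.

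Paslev and Huleihel \cite{PH} studied detection for general distributions. They expressed their impossibility results through the spectrum of the likelihood kernel, and analyzed the GLRT by a union bound over permutations. In the Gaussian case they concluded that $d\rho^2=\omega(\log n)$ suffices for the GLRT. Even with the best threshold, their condition \cite[Theorem 3]{PH} requires $d\rho^2\geq(2-o(1))\log n$. This raises a question: does the factor $\log n$ come from the union bound, or from the test? Either answer is plausible. The GLRT attains the sharp threshold in the analogous problem for Gaussian graphs \cite{WXY}. On the other hand, below the recovery threshold the best alignment is mostly wrong. We know of no earlier lower bound for this test beyond the bounds that apply to all tests.

In this paper we show that the GLRT has a threshold of its own, strictly between those of detection and recovery. Its leading term is $(3-2\sqrt2)\log n\approx0.172\log n$, its window has constant width, and it involves the distribution only through $d\sum_{i\geq1}\lambda_i^2$.

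The constant has a simple heuristic explanation. After normalization, a false pair of records has a score close to $\mathcal N(0,1)$, and a true pair has a score close to $\mathcal N(\mu,1)$, with $\mu^2=d\sum_{i\geq1}\lambda_i^2$. The best alignment uses scores near $t\approx\sqrt{2\log n}$, and its value fluctuates by $\sqrt n/t$. Each true pair with a score above $t$ raises the value by about $1/t$. The test therefore needs $\sqrt n$ such pairs, which means $t-\mu\approx\sqrt{\log n}$.

The difficulty is that the $n^2$ scores are built from only $2nd$ variables. A true pair affects the optimum even when it is not used, through long alternating paths. These indirect effects must be shown to total $o(\sqrt n/t)$, whereas a Gaussian approximation is accurate only to a negative power of $d$ per record. We use three observations. The indirect effect is nonnegative, by a complementarity inequality of Shapley \cite{Sha}. After a random number of spare records is added, its mean under independence telescopes, and is only $n^{-1/2}\,\mathrm{polylog}(n)$. Finally, its level sets are disjoint unions of polyhedra, on which we prove a Gaussian approximation with small \emph{relative} error. This removes the remaining logarithms.

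We close with other related work and the origins of our tools. Jiao, Wu and Xu \cite{JWX} settled the detection problem for fixed distributions, and their study of power includes a Wasserstein test. Unknown linear dependencies are treated in \cite{GWX}, and recovery of planted matchings in \cite{DWXY}. For assignment problems with independent entries and no signal, see \cite{Ald} for the cavity approach, \cite{MS} for superconcentration, \cite{LT} for the greedy algorithm, and \cite{Mor} for a central limit theorem. That a small imbalance rigidifies a random assignment market was shown in \cite{HR}, and averaging over the size of a perturbation is familiar from the pinning argument of \cite{Mon}. Lindeberg's method with a soft maximum is used as in \cite{Cha06,CCK}; relative errors for maxima appear in \cite{KMB}.

\paragraph{Notation.} We write $\varphi$ and $\bPhi$ for the standard normal density and upper tail, and $\psi(g)\triangleq\int_g^\infty\bPhi$. Thus $\psi(g)=\E(N-g)_+$ for $N\sim\mathcal N(0,1)$. The number $t=t_n$ is defined by $\bPhi(t)=1/n$, so that $t^2=2\log n-\log\log n+O(1)$. The permutations of $[n]$ form the set $\mathbb S_n$. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ denotes equality up to such constants. All limits are as $n\to\infty$.

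\section{Setup and Learning Problem}

\paragraph{Setup.} Let $P=P_{XY}$ be a distribution on $\mathcal X\times\mathcal Y$, let $Q=P_X\times P_Y$, and let $\cL=\mathrm dP/\mathrm dQ$. Both $P$ and $d$ may depend on $n$. We observe records $X_1,\dots,X_n\in\mathcal X^d$ and $Y_1,\dots,Y_n\in\mathcal Y^d$, and test
\begin{align*}
\cH_0&:\ (X_i,Y_i)_{i\in[n]}\ \text{are i.i.d.\ with law }Q^{\otimes d},\\
\cH_1&:\ (X_i,Y_{\sigma(i)})_{i\in[n]}\ \text{are i.i.d.\ with law }P^{\otimes d},\ \text{for some }\sigma\in\mathbb S_n.
\end{align*}
This is the model of \cite{PH}, except that we need neither equal marginals nor a symmetric kernel. If $1=\lambda_0\geq\lambda_1\geq\cdots$ are the singular values of $\cL$, then
\[
\chi^2\triangleq\E_Q(\cL-1)^2=\sum_{i\geq1}\lambda_i^2.
\]

\paragraph{Learning problem.} The GLRT declares dependence when
\[
T\triangleq\max_{\pi\in\mathbb S_n}\sum_{i=1}^n\sum_{\ell=1}^d\log\cL(X_{i\ell},Y_{\pi(i)\ell})
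\]
is large. The law of $T$ does not depend on $\sigma$, so we take $\sigma$ to be the identity and write $\P_0,\P_1$ for the two hypotheses. We allow the best possible threshold:
\[
\RG\triangleq\inf_{\tau\in\R}\big\{\P_0[T\geq\tau]+\P_1[T<\tau]\big\}.
\]

\begin{definition}
The GLRT achieves strong detection if $\RG\to0$, and weak detection if $\limsup\RG<1$.
\end{definition}

\section{Main Results}

Our assumption says that the evidence is spread over many features.

\begin{assumption}\label{as}
For some $b=b_n\geq1$, we have $|\log\cL|\leq\min\{1,b\chi\}$ and $d\geq b^6\log^{32}n$.
\end{assumption}

There is no upper limit on $d$, and we have not optimized the exponents. Define
\begin{equation}\label{eq:gamma}
\gamma_n\triangleq d\sum_{i\geq1}\lambda_i^2-(3-2\sqrt2)\Big(\log n+\frac{\log\log n}{\sqrt2}\Big).
\end{equation}
We state the lower bounds first.

\begin{theorem}[Weak detection lower bound]\label{th:weak}
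Under Assumption~\ref{as}, if $\gamma_n\to-\infty$, then
\[
\sup_{\tau\in\R}\big|\P_1[T\geq\tau]-\P_0[T\geq\tau]\big|\to0.
\]
In particular, $\RG\to1$.
\end{theorem}

\begin{theorem}[Strong detection lower bound]\label{th:strong}
Under Assumption~\ref{as}, if $\limsup\gamma_n<\infty$, then $\liminf\RG>0$.
\end{theorem}

In the range of these theorems, the condition for the sum test in \cite[Theorem 4]{PH} reduces to $d\chi^2\to\infty$; see \eqref{eq:K} below. So for $1\ll d\chi^2\leq0.17\log n$, the sum test has vanishing risk while the GLRT has no asymptotic power. Both lower bounds are tight.

\begin{theorem}[Upper bounds]\label{th:upper}
Under Assumption~\ref{as}, the GLRT achieves weak detection if $\liminf\gamma_n>-\infty$, and strong detection if $\gamma_n\to\infty$.
\end{theorem}

\begin{example}[Bernoulli databases]
Let both marginals be $\mathsf{Bernoulli}(q)$ with $q\leq1/2$, and let the correlation satisfy $|\rho|\leq q/2$. Then $\chi=|\rho|$ and $|\cL-1|\leq|\rho|/q$. Assumption~\ref{as} holds with $b=2/q$ whenever $d\geq(2/q)^6\log^{32}n$. In particular, $q$ may tend to zero.
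\end{example}

The Gaussian kernel is unbounded, but can be handled by truncation. In that model one may also use the \emph{Wasserstein test}, which declares dependence when $\min_\pi\sum_i\|X_i-Y_{\pi(i)}\|^2$ is small. It selects the same permutation as the GLRT, but it is strictly weaker.

\begin{theorem}[Gaussian databases]\label{th:gauss}
Let $P$ be the standard bivariate normal law with correlation $\rho\in(0,1)$, and let $d\geq\log^{38}n$. Define $\gamma_n$ by \eqref{eq:gamma} with $d\rho^2$ as its first term. Then the conclusions of Theorems~\ref{th:weak}--\ref{th:upper} hold for the GLRT. They hold for the Wasserstein test with $\gamma_n$ replaced by $\gamma_n-(\sqrt2-1)\log\log n$.
\end{theorem}

\section{Proofs of Lower Bounds}\label{sec:lower}

Near the threshold the two hypotheses are easily distinguishable, so we must compare the two laws of $T$ directly. Throughout this section $n$ is large and $0<d\chi^2\leq15\log n$. The case $\chi=0$ is trivial, and larger signals are treated in Section~\ref{sec:upper}.

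\subsection{Normalization}

Let $\eta=b\chi=O(bt/\sqrt d)$, and consider the orthogonal decomposition in $L^2(Q)$,
\[
\log\cL(x,y)=\mathrm{const}+a(x)+a'(y)+\cK(x,y),
\]
where $a,a'$ are centered and $\cK$ is centered in each variable. The function $\cL-1$ is centered in each variable, and $|\log\cL-(\cL-1)|\leq C\eta|\cL-1|$. Hence $\|a\|_2$, $\|a'\|_2$ and $\|\cK-(\cL-1)\|_2$ are all $O(\eta\chi)$. It follows that
\begin{equation}\label{eq:K}
\|\cK\|_2=\chi(1+O(\eta)),\qquad \E_P\cK=\E_Q[(\cL-1)\cK]=\chi^2(1+O(\eta)).
\end{equation}
Also $|\cK|\leq4\eta$. Thus $\kappa\triangleq\cK/\|\cK\|_2$ satisfies
\begin{equation}\label{eq:N}
\begin{gathered}
\E_{P_Y}\kappa(x,\cdot)=\E_{P_X}\kappa(\cdot,y)=0,\qquad \E_Q\kappa^2=1,\qquad|\kappa|\leq Cb,\\
|\cL-1|\leq Cbt/\sqrt d,\qquad \sqrt d\geq cb^3t^{32},\qquad \mu\triangleq\sqrt d\,\E_P\kappa\in[0,3t].
\end{gathered}
\end{equation}
Moreover, $\mu^2=d\chi^2+o(1)$. \emph{All lemmas in this paper use only \eqref{eq:N}.} Define
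\[
w(x,y)\triangleq\frac1{\sqrt d}\sum_{\ell=1}^d\kappa(x_\ell,y_\ell),\quad
V\triangleq\max_{\pi\in\mathbb S_n}\sum_iw(X_i,Y_{\pi(i)}),\quad
s\triangleq\frac{\sqrt n}t,\quad W\triangleq\frac{V-\E_0V}s.
\]
We call $w_{ij}\triangleq w(X_i,Y_j)$ the weights. We have $T=\mathrm{const}+\sqrt d\|\cK\|_2V+\sum_{i,\ell}(a(X_{i\ell})+a'(Y_{i\ell}))$. Under either hypothesis the last sum is centered, with standard deviation $O(\eta\chi\sqrt{nd})$. Since $\eta t\to0$, an increasing affine function $\widehat T$ of $T$ satisfies
\begin{equation}\label{eq:That}
\widehat T-W\to0\quad\text{in probability under both }\P_0\text{ and }\P_1.
\end{equation}

The effective signal strength will be
\[
\Theta\triangleq n^{-1/2}\exp(\mu t-\mu^2/2).
\]
It equals $1$ at $\mu_*\triangleq t-\sqrt{t^2-\log n}$. The expansion of $t^2$ gives
\[
\mu_*=(\sqrt2-1)\sqrt{\log n}+\frac{(1-2^{-1/2})\log\log n+O(1)}{2\sqrt{\log n}}.
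\]
Therefore $\mu_*/t\to1-2^{-1/2}\in(\frac14,\frac13)$, and
\begin{equation}\label{eq:Theta}
\mu^2-\mu_*^2=\gamma_n+O(1),\qquad\log\Theta=(\mu^2-\mu_*^2)\cdot\frac{2t-\mu-\mu_*}{2(\mu+\mu_*)}.
\end{equation}
For $\mu\leq t/3$ the last fraction lies between two positive constants. We also use the standard estimates
\begin{equation}\label{eq:mills}
g\leq\varphi(g)/\bPhi(g)\leq2g,\qquad\psi(g)\asymp\varphi(g)/g^2\qquad(g\geq1).
\end{equation}

\subsection{Gaussian approximation with relative error}

A \emph{cell} is a subset of $\R^N$ defined by at most $n^3$ inequalities $h_r\leq0$ or $h_r<0$, with two properties. Each $h_r$ is affine with $\|\nabla h_r\|_1\leq4$. There is a \emph{direction} $e$, with $\|e\|_2\leq2$, such that $\langle\nabla h_r,e\rangle\leq-1$ for all $r$.

A translate of a cell is a cell. The basic example is the set $\{z:\max_j(z_j-r_j)>0\}$. It splits into disjoint cells according to the first maximizing index $j$, and the direction is the $j$th basis vector.

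\begin{lemma}\label{lem:clt}
Let $N\leq3n$ and $Z=\sum_{\ell\leq d}\xi_\ell$, where the $\xi_\ell\in\R^N$ are independent and centered, with $\|\xi_\ell\|_\infty\leq Cb/\sqrt d$. Suppose that the covariance matrix of $Z$ is entrywise within $t^{-21}$ of $I$. Let $G\sim\mathcal N(0,I)$. Then, with $\delta=O(t^{-5})$, every cell $E$ satisfies
\[
\big|\P[Z\in E]-\P[G\in E]\big|\leq\delta\,\P[G\in E]+n^{-10}.
\]
\end{lemma}

\begin{proof}
Let $h=\max_rh_r$, so that $\{h<0\}\subseteq E\subseteq\{h\leq0\}$. Put $\beta=t^8$, $\epsilon=30\beta^{-1}\log n$, and
\[
F^\pm(z)=\Big(1+\sum_r\exp\big(\beta(h_r(z)\mp\epsilon)\big)\Big)^{-1}.
\]
Then
\begin{equation}\label{eq:sandwich}
\begin{aligned}
(1-n^{-27})\mathbf 1\{h\leq0\}&\leq F^+\leq\mathbf 1\{h<2\epsilon\}+n^{-30},\\
(1-n^{-27})\mathbf 1\{h\leq-2\epsilon\}&\leq F^-\leq\mathbf 1\{h<0\}+n^{-30}.
\end{aligned}
\end{equation}
Let $F$ be either function. The derivatives of $-\log F$ are joint cumulants of a random vector with values in $\{0\}\cup\{\beta\nabla h_r\}_r$, whose $\ell_1$ norm is at most $4\beta$. Consequently,
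\begin{equation}\label{eq:logsmooth}
\sum_{i_1,\dots,i_p}|\partial_{i_1}\cdots\partial_{i_p}F|\leq C\beta^pF\quad(p\leq3),\qquad\Big|\log\frac{F(z+\xi)}{F(z)}\Big|\leq4\beta\|\xi\|_\infty.
\end{equation}

Replace the $\xi_\ell$, one at a time, by independent centered Gaussian vectors $\zeta_\ell$ with the same covariances. These satisfy $\E\|\zeta_\ell\|_\infty^6\leq(Cbt/\sqrt d)^6$ and $\E e^{8\beta\|\zeta_\ell\|_\infty}\leq2$. Let $U$ be the sum of the other terms at step $\ell$. Taylor's formula and \eqref{eq:logsmooth} give
\[
|\E F(U+\xi_\ell)-\E F(U+\zeta_\ell)|\leq C\Big(\frac{\beta bt}{\sqrt d}\Big)^3\E F(U),\qquad\E F(U)\leq2\,\E F(U+\zeta_\ell).
\]
So the $d$ replacements change $\log\E F$ by at most $C(\beta bt)^3/\sqrt d=O(t^{-5})$. Next, interpolate linearly from the covariance $\Sigma$ of $\sum_\ell\zeta_\ell$ to $I$. Along this path the derivative of $\E F$ is $\frac12\sum_{i,j}(I-\Sigma)_{ij}\E\partial_i\partial_jF$, whose absolute value is at most $Ct^{-21}\beta^2\E F$. We conclude that
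\begin{equation}\label{eq:FF}
\E F(Z)=(1+O(t^{-5}))\,\E F(G).
\end{equation}

It remains to remove the margin $2\epsilon$. The density of $G+2\epsilon e$ with respect to $G$ is at most $\exp(C\epsilon t)=1+O(t^{-5})$ on the set $\{\langle z,e\rangle\leq9\|e\|_2\sqrt{\log n}\}$. The vector $G+2\epsilon e$ falls outside this set with probability at most $n^{-30}$. Since $h(z+2\epsilon e)\leq h(z)-2\epsilon$, every $r\in\R$ satisfies
\[
\P[h(G)\leq r+2\epsilon]\leq(1+O(t^{-5}))\,\P[h(G)\leq r]+n^{-30}.
\]
Take $r=0$ and $r=-2\epsilon$, note that $\P[h(G)=0]=0$, and combine with \eqref{eq:sandwich} and \eqref{eq:FF}.
\end{proof}

\paragraph{Hybrids and spare records.} For $0\leq m\leq n$, let $\P^{(m)}$ be the law under which the pairs $(X_i,Y_i)$ are independent, with law $Q^{\otimes d}$ for $i\leq m$ and $P^{\otimes d}$ for $i>m$. Thus $\P^{(n)}=\P_0$ and $\P^{(0)}=\P_1$.

Let $K=\lceil\sqrt n\,t^{-9/4}\rceil$. Independently, draw \emph{spare} records $Y_{n+1},\dots,Y_{n+K}$ from $P_Y^{\otimes d}$, and draw $k$ uniformly from $[K]$. Let $\widetilde V$ be the largest weight of an injection of $X_1,\dots,X_n$ into $Y_1,\dots,Y_{n+k}$. Put $M=\max_{i\leq n,\,j\leq n+K}|w_{ij}|$. By Bernstein's inequality, under every hybrid,
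\begin{equation}\label{eq:M}
\P[M>Ct]\leq n^{-30},\qquad\E M^4\leq Ct^4.
\end{equation}
Reassigning the partners of the spare records shows that $0\leq\widetilde V-V\leq2KM$. Note that $Kt=o(s)$.

\paragraph{Environments.} We will remove a pair $(X_i,Y_i)$ or, under $\P_0$, a single record $X_i$. The remaining records form the \emph{environment} $\cE$. When we study $\widetilde V$, it includes $k$ and the first $k$ spare records. Let $Z$ be the vector of all weights that involve a removed record. Given $\cE$, it is a sum of $d$ independent vectors. Its conditional mean is zero, except that $w_{ii}$ has mean $\mu$ when the removed pair is dependent. Let $G$ be a Gaussian vector with this mean and covariance $I$, independent of $\cE$.

Call $\cE$ \emph{regular} if the weights inside it are at most $Ct$ in absolute value, and the conditional covariance of $Z$ is entrywise within $t^{-21}$ of $I$ for either law of the removed pair. This fails with probability at most $n^{-20}$. Indeed, for $Y_j,Y_{j'}$ in the environment, the conditional covariance of $w_{ij}$ and $w_{ij'}$ is
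\[
\frac1d\sum_\ell\E_{x\sim P_X}[\kappa(x,Y_{j\ell})\kappa(x,Y_{j'\ell})].
\]
This is an average of i.i.d.\ terms of size $O(b^2)$ and mean $\mathbf 1\{j=j'\}$. By Hoeffding's inequality, its error exceeds $Cb^2t/\sqrt d$ with probability at most $n^{-30}$. The same holds with $X$ and $Y$ exchanged. All remaining entries agree with those of $I$ when the pair is independent, and change by $O(b^2\|\cL-1\|_\infty)=O(t^{-31})$ when it is dependent.

If $\cE$ is regular and $E$ is a disjoint union of at most $n^3$ cells, which may depend on $\cE$, then Lemma~\ref{lem:clt} gives
\begin{equation}\label{eq:transfer}
\big|\P[Z\in E\mid\cE]-\P[G\in E\mid\cE]\big|\leq\delta\,\P[G\in E\mid\cE]+n^{-7}.
\end{equation}
The upper bound on $\P[Z\in E\mid\cE]$ remains valid if the cells overlap in Lebesgue-null sets.

We will integrate \eqref{eq:transfer} over the level sets of functions bounded by $C(t+\|Z\|_\infty)$. By Bernstein's inequality, levels beyond a large multiple of $t$ contribute $O(n^{-7})$ to the first two moments, for both $Z$ and $G$. Irregular environments also contribute $O(n^{-7})$, by \eqref{eq:M} and the Cauchy--Schwarz inequality. We use these two facts without further mention.

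\subsection{A formula for the effect of dependence}

For a set $\cA$ of $X$-records and a set $\cB$ of $Y$-records with $|\cA|\leq|\cB|$, let $V(\cA,\cB)$ be the largest weight of an injection $\cA\to\cB$. Adding or deleting one record changes this value by at most $2M$, whenever both values are defined.

Fix $m\in[n]$, and remove $(x,y)=(X_m,Y_m)$ from the problem defining $\widetilde V$. The environment $\cE_m=(\cA,\cB)$ has $|\cB|>|\cA|$, and has the same law under $\P^{(m)}$ and $\P^{(m-1)}$. For $i\in\cA$ and $j\in\cB$, define
\begin{align*}
u_j&=w(x,Y_j)+V(\cA,\cB-j)-V(\cA,\cB),\\
v_i&=w(X_i,y)+V(\cA-i,\cB)-V(\cA,\cB),\\
J_{ij}&=V(\cA,\cB)+V(\cA-i,\cB-j)-V(\cA-i,\cB)-V(\cA,\cB-j).
\end{align*}
An extra index $i=0$, with $v_0=J_{0j}=0$, stands for leaving $y$ unmatched. Put
\[
u=\max_ju_j,\quad v=\max_iv_i,\quad\Gamma=\max_{i,j}(u_j+v_i+J_{ij}),\quad\Delta=\max\{w(x,y),\Gamma\}-u-v.
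\]
By considering the partners of $x$ and $y$, we see that $u$ is the gain from adding $x$ alone, that $v$ is the gain from adding $y$ alone, and that
\begin{equation}\label{eq:cavity}
\widetilde V=V(\cA,\cB)+\max\{w(x,y),\Gamma\}=V(\cA,\cB)+u+v+\Delta.
\end{equation}

\begin{lemma}\label{lem:Delta}
We have $\Delta\geq0$ and $\E^{(m)}\Delta\leq Ct/K$. Given $\cE_m$ and $r>0$, the set $\{\Delta>r\}$ is a disjoint union of at most $n^3$ cells in the variable $Z$.
\end{lemma}

\begin{proof}
The first claim follows from Shapley's inequality $J_{ij}\geq0$ \cite{Sha}, whose proof we recall. Take optimal assignments for $(\cA-i,\cB)$ and for $(\cA,\cB-j)$, and follow the maximal alternating path that starts at $i$. It enters each of its $Y$-records by an edge of the second assignment, so it avoids $j$. Exchanging the two assignments along this path gives assignments for $(\cA,\cB)$ and $(\cA-i,\cB-j)$ with the same total weight.

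Let $\bar u_k$ be the mean of $u$ when there are exactly $k$ spare records. By \eqref{eq:cavity}, $u+\Delta$ is the gain from adding $x$ to $(\cA,\cB+y)$. Under $\P^{(m)}$ the record $y$ acts as one more spare record. Hence
\[
\E^{(m)}\Delta=\frac1K\sum_{k=1}^K(\bar u_{k+1}-\bar u_k)=\frac{\bar u_{K+1}-\bar u_1}K\leq\frac{Ct}K.
\]

For the last claim, list the affine forms $w(x,y)$ and $u_j+v_i+J_{ij}$, keeping only those pairs $(i,j)$ with $J_{ij}>r$. Such pairs have $i\neq0$. Then $\Delta>r$ if and only if the largest listed form exceeds $r+u_{j'}+v_{i'}$ for all $(i',j')$. Split this event according to the first listed form that is largest.

If that form is $w(x,y)$, we obtain a cell whose direction is the basis vector of $w(x,y)$. If it is the form of $(i,j)$, the inequality with $(i',j')=(i,j)$ reads $J_{ij}>r$ and can be dropped. Raising both $w(x,Y_j)$ and $w(X_i,y)$ by $1$ increases the slack of every other inequality by at least $1$. So we again obtain a cell.
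\end{proof}

Let $\Gamma^G_m$ be the value of $\Gamma$ when $Z$ is replaced by $G$. It does not involve the coordinate $w(x,y)$. Define
\begin{equation}\label{eq:D}
D_m\triangleq\E\big[\psi(\Gamma^G_m-\mu)-\psi(\Gamma^G_m)\mid\cE_m\big]=\int_0^\mu\E\big[\bPhi(\Gamma_m^G-r)\mid\cE_m\big]\,\mathrm dr\in[0,\mu].
\end{equation}
This is the \emph{direct} gain from raising the mean of the single weight $w(x,y)$ by $\mu$. Put $S_m\triangleq s^{-1}\sum_{m'>m}\E D_{m'}$. The next lemma says that only the direct gains matter.

\begin{lemma}\label{lem:swap}
Uniformly in $m$, we have $\E^{(m)}W=S_m+o(1+S_m)$. If $S_0\to0$, then $\E_1f(W)-\E_0f(W)\to0$ for every fixed $f$ with three bounded derivatives.
\end{lemma}

\begin{proof}
For $N\sim\mathcal N(0,1)$ we have $\E\max\{\mu+N,g\}=g+\psi(g-\mu)$. So when $Z$ is replaced by $G$, making the $m$th pair dependent raises the conditional mean of $\Delta$ by exactly $D_m$. By Lemma~\ref{lem:Delta}, we may integrate \eqref{eq:transfer} over the sets $\{\Delta>r\}$. For regular $\cE_m$ this gives
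\begin{equation}\label{eq:key}
\big|\E^{(m-1)}[\Delta\mid\cE_m]-\E^{(m)}[\Delta\mid\cE_m]-D_m\big|\leq C\delta\big(D_m+\E^{(m)}[\Delta\mid\cE_m]\big)+n^{-6}.
\end{equation}

Let $\widetilde W=(\widetilde V-\E_0V)/s$ and $W_m=(V(\cA,\cB)-\E_0V)/s$. For $f$ with three bounded derivatives, \eqref{eq:cavity} gives
\[
f(\widetilde W)=f(W_m)+f'(W_m)\frac{u+v+\Delta}s+f''(W_m)\frac{(u+v)^2}{2s^2}+O\Big(\frac{M\Delta}{s^2}+\frac{M^3}{s^3}\Big).
\]
We compare the means under $\P^{(m-1)}$ and $\P^{(m)}$, and sum over $m>m_0$.

Given $\cE_m$, the variable $u$ depends only on $x$, and $v$ only on $y$. So the terms $u,v,u^2,v^2$ cancel. The maximal correlation of $P^{\otimes d}$ equals that of $P$ \cite{Wit}, which is at most $\|\cL-1\|_\infty=O(t^{-31})$. Thus the terms $uv$ contribute $O(nt^{-31}t^2/s^2)=o(1)$. By \eqref{eq:M}, \eqref{eq:key} and Lemma~\ref{lem:Delta}, the remainders contribute
\[
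O\Big(\frac t{s^2}\Big(\frac{nt}K+sS_{m_0}\Big)+\frac{nt^3}{s^3}\Big)=o(1+S_{m_0}).
\]
Finally, the errors in \eqref{eq:key} contribute $O(\delta S_{m_0}+\delta nt/(Ks))$, and $\delta nt/(Ks)=O(t^{-3/4})$. Since $\E|\widetilde W-W|=o(1)$ under every hybrid, we obtain
\[
\E^{(m_0)}f(W)-\E_0f(W)=\frac1s\sum_{m>m_0}\E[f'(W_m)D_m]+o(1+S_{m_0}).
\]
Taking $f(z)=z$ proves the first claim, and taking $m_0=0$ proves the second.
\end{proof}

\begin{lemma}\label{lem:Supper}
If $\mu\leq t/3$, then $S_0\leq C\Theta+o(1)$.
\end{lemma}

\begin{proof}
On the cell $\{w(x,y)>\Gamma\}$, every optimal assignment matches $X_m$ to $Y_m$. Under $\P^{(m)}$ the records $Y_1,\dots,Y_m$ are exchangeable given all the others, so this has probability at most $1/m$. By \eqref{eq:transfer}, $\E\bPhi(\Gamma^G_m)\leq2/m$.

The terms with $m<n^{1/3}$ contribute at most $n^{1/3}\mu/s=o(1)$ to $S_0$. For the other terms, let $g_m=\bPhi^{-1}(2/m)\in[t/2,t]$. For $r\geq0$, the function $p\mapsto\bPhi(\bPhi^{-1}(p)-r)$ has derivative $\exp(r\bPhi^{-1}(p)-r^2/2)$, so it is increasing and concave. Jensen's inequality and \eqref{eq:D} give $\E D_m\leq\psi(g_m-\mu)$.

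Suppose that $\mu\geq t/4$. By \eqref{eq:mills}, $t-g_m\geq\log(n/m)/(2t)$, and
\[
\psi(g_m-\mu)\leq\frac{C}{mt}\,e^{\mu g_m-\mu^2/2}\leq\frac{C\Theta s}m\Big(\frac mn\Big)^{1/8}.
\]
These bounds sum to $O(\Theta s)$. If $\mu<t/4$, use $\psi(g_m-\mu)\leq\psi(g_m-t/4)$ and the fact that $\Theta=n^{-1/16+o(1)}$ at $\mu=t/4$.
\end{proof}

\subsection{Auxiliary lemmata}

We now show that $s$ is the true scale of the fluctuations of $V$. Below, $\pi$ denotes an optimal assignment, chosen uniformly at random in case of ties.

\begin{lemma}\label{lem:typical}
Suppose that $\mu\leq t/3$ or $m\geq n-n/t^2$. Let $\pi$ be optimal for $V$ or for $\widetilde V$, and let $\Lambda=\sum_i(t-w_{i\pi(i)})_+$. For a constant $C_1$, we have $\E^{(m)}\Lambda\leq C_1n/(10t)$. If $\pi$ is optimal for $V$, then also $\P_0[\Lambda\leq C_1n/(10t)]\to1$.
\end{lemma}

\begin{proof}
We have $\Lambda\leq nt-V+A$, where $A=\sum_{i,j}(w_{ij}-t)_+$ and the sum is over all pairs in the problem considered.

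To bound $\E_0V$ from below, let $X_1,X_2,\dots$ in turn take the best available $Y$-record. Suppose that $r$ records are available to $X_i$. They are determined by the environment of $X_i$. By \eqref{eq:transfer}, the mean weight obtained is within $O(\delta t)$ of the expected maximum of $r$ independent standard normals. This expected maximum is at least $t-C\log(en/r)/t$. For $r\leq\sqrt n$ this bound is trivial, and for larger $r$ it follows from \eqref{eq:mills} and the standard lower bound $\bPhi^{-1}(1/r)-C/t$. Summing over $r$ gives $\E_0V\geq nt-Cn/t$. By Lemma~\ref{lem:swap}, $\E^{(m)}V\geq\E_0V-o(s)$.

For an independent pair, Lemma~\ref{lem:clt} with $N=1$ gives $\E(w_{ij}-t)_+\leq C/(nt)$. For a dependent pair, Bernstein's inequality gives $\E(w_{ii}-t)_+\leq C/t$ if $\mu\leq t/3$, and $\E(w_{ii}-t)_+\leq Ct$ in general. In both cases of the lemma, $\E^{(m)}A\leq Cn/t$. This proves the first claim.

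Under $\P_0$, Lemma~\ref{lem:clt} with $N\leq2$ shows that each term of $A$ has second moment $O(1/n)$, and that two terms sharing one record have a product of mean $O(1/n^2)$. Hence $\Var_0A=O(n)$. By the Efron--Stein inequality and \eqref{eq:M},
\begin{equation}\label{eq:crude}
\Var\,V\leq Cnt^2\quad\text{under both hypotheses.}
\end{equation}
Chebyshev's inequality gives the second claim.
\end{proof}

Put $t_-=t-C_1/t$ and $t_+=t+3/t$. By Lemma~\ref{lem:typical}, at most $n/10$ edges of $\pi$ have weight below $t_-$. This holds in expectation, and for $V$ it also holds with $\P_0$-probability $1-o(1)$. By \eqref{eq:mills},
\begin{equation}\label{eq:tpm}
\bPhi(\max\{g,t_-\})\leq\frac Cn\mathbf 1\{g\leq t_+\}+\frac1{20n}\quad(g\in\R),\qquad\psi(t_+)\asymp\frac1{nt}.
\end{equation}

\begin{lemma}\label{lem:var}
We have $\Var_0W\leq C$. If $\mu\leq t/3$, then also $\Var_1W\leq C$.
\end{lemma}

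\begin{proof}
We use Talagrand's inequality \cite{Tal} in its Gaussian form \cite[Theorem 5.1]{Cha14}. It states that if $G$ is Gaussian with covariance $I$ and $U$ is Lipschitz, then
\[
\Var\,U(G)\leq C\sum_r\frac{\|\partial_rU\|_2^2}{1+\log(\|\partial_rU\|_2/\|\partial_rU\|_1)},
\]
where the norms are taken under the law of $G$.

Work under either hypothesis, without spare records, and remove $(X_1,Y_1)$. Then $V=V(\cA,\cB)+U(Z)$, where $U$ is the maximum of the affine forms
\[
w_{11}\qquad\text{and}\qquad w_{1j}+w_{i1}+V(\cA-i,\cB-j)-V(\cA,\cB)\quad(i,j\neq1).
\]
The pairs are exchangeable. By the Efron--Stein inequality, it suffices to show that $\E\,\Var(U(Z)\mid\cE)\leq C/t^2$.

The set $\{U>r\}$ splits into cells according to the first maximizing form, with the gradient of that form as direction. So replacing $Z$ by $G$ changes the conditional variance by $O(\delta t^2)=o(t^{-2})$. Let $p_r$ be the conditional probability that the form maximizing $U(G)$ involves coordinate $r$. Then $\sum_rp_r\leq2$, and Talagrand's inequality gives
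\[
\Var(U(G)\mid\cE)\leq C\sum_r\frac{p_r}{\log(e/p_r)}\leq\frac C{t^2}+C\sum_{r:\,p_r>n^{-1/10}}p_r.
\]
Let $q$ be the conditional probability that all coordinates of $G$ in the maximizing form are at least $0.9t$. The last sum has at most $2n^{1/10}$ terms, so it is at most
\[
2(1-q)+2n^{1/10}\bPhi(0.9t-t/3)\leq2(1-q)+n^{-1/5}.
\]

By Lemma~\ref{lem:typical} and exchangeability, the edges of $\pi$ at $X_1$ and $Y_1$ have weight at least $0.9t$ with probability $1-O(t^{-2})$. On this event, $Z$ lies in one of the cells on which a given form is maximal and its coordinates are at least $0.9t$. These cells overlap in null sets. Hence \eqref{eq:transfer} gives $\E(1-q)\leq C/t^2$.
\end{proof}

\begin{lemma}\label{lem:anti}
Every subsequential limit law $\nu$ of $W$ under $\P_0$ has no atoms, and satisfies $\nu((z,\infty))>0$ for all $z\in\R$.
\end{lemma}

\begin{proof}
We correlate $V$ with a sum of conditionally independent indicators. Work under $\P_0$ without spare records, and define
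\[
H_i=\mathbf 1\{\max_jw_{ij}>t\},\qquad\bar H=n^{-1/2}\sum_i\big(H_i-\E[H_i\mid Y_1,\dots,Y_n]\big),\qquad I_i=\mathbf 1\{w_{i\pi(i)}\geq t_-\}.
\]
Remove only $X_i$, and call the environment $\cE^i=(\cA,\cB)$. Then $V=V(\cA,\cB)+u(Z)$, where $u(z)=\max_j(z_j-\alpha_j)$ and the $\alpha_j$ are determined by $\cE^i$. We claim that for regular $\cE^i$,
\begin{equation}\label{eq:cov}
\Cov(H_i,u\mid\cE^i)\geq\frac ct\Big(\E[I_i\mid\cE^i]-\frac1{10}\Big).
\end{equation}

To prove this, condition on $\cE^i$. The covariance equals
\[
\int\big(\P[H_i=0,u\leq r]-\P[H_i=0]\,\P[u\leq r]\big)\,\mathrm dr.
\]
Each of the three events is the complement of a set $\{\max_j(Z_j-r_j)>0\}$. So replacing $Z$ by $G$ changes the covariance by $O(\delta t)=o(1/t)$.

For $G$, the covariance is $\P[H_i=0]\,(\E u-\E[u\mid H_i=0])$, and $\P[H_i=0]\geq1/4$. Conditionally on $H_i=0$, the vector $G$ is stochastically smaller than the coordinatewise minimum $G\wedge t$. Put $\theta_j=\alpha_j+\max_{j'\neq j}(G_{j'}-\alpha_{j'})$, which is independent of $G_j$. Then
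\[
u(G)-u(G\wedge t)\geq\sum_j\big(G_j-\max\{\theta_j,t\}\big)_+,
\]
because only the maximizing index can contribute to the sum. The Gaussian covariance is therefore at least $\frac14\psi(t_+)\sum_j\P[\theta_j\leq t_+]$. On the other hand, $\pi(i)$ maximizes $Z_j-\alpha_j$. So \eqref{eq:transfer} and \eqref{eq:tpm} give
\[
\E I_i\leq\sum_j\E\bPhi(\max\{\theta_j,t_-\})+o(1)\leq\frac Cn\sum_j\P[\theta_j\leq t_+]+\frac1{20}+o(1).
\]
This proves \eqref{eq:cov}.

Let $f:\R\to[0,1]$ be smooth and nondecreasing, with $f'$ compactly supported. Expand $f(W)$ around $W^i=W-u/s$, which is a function of $\cE^i$. Using \eqref{eq:cov}, and then $f'(W^i)=f'(W)+O(M/s)$, we get
\begin{align*}
\E[\bar Hf(W)]&=\frac tn\sum_i\E\big[f'(W^i)\,\Cov(H_i,u\mid\cE^i)\big]+O(t^4/\sqrt n)\\
&\geq c\,\E\Big[f'(W)\Big(\frac1n\sum_iI_i-\frac1{10}\Big)\Big]-o(1)\geq\frac c2\,\E f'(W)-o(1).
\end{align*}
The last step uses the second claim of Lemma~\ref{lem:typical}.

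By Hoeffding's lemma, $\E e^{r\bar H}\leq e^{r^2/8}$ for all $r$. With $p=\E f(W)$, Jensen's inequality gives $\exp(r\E[\bar Hf(W)]/p)\leq e^{r^2/8}/p$. Optimizing over $r$ yields $\E[\bar Hf(W)]\leq p\sqrt{\log(e/p)}$, and this bound is increasing in $p\in[0,1]$.

Pass to the limit $\nu$, and let $f$ approximate the linear ramp from $z$ to $z+h$. With $\bar F(z)=\nu((z,\infty))$, we obtain
\[
\nu((z,z+h))\leq Ch\,\bar F(z)\sqrt{\log(e/\bar F(z))}.
\]
Thus $\bar F$ is Lipschitz, and $\sqrt{\log(e/\bar F)}$ is Lipschitz on $\{\bar F>0\}$. In particular, $\bar F$ cannot reach zero at a finite point.
\end{proof}

\subsection{Proof of Theorem~\ref{th:weak}}

By \eqref{eq:Theta}, $\mu\leq t/3$ eventually and $\Theta\to0$. Lemma~\ref{lem:Supper} gives $S_0\to0$. By Lemma~\ref{lem:var}, every subsequence has a further subsequence along which $W$ converges in law under $\P_0$, say to $\nu$. By Lemma~\ref{lem:swap} and \eqref{eq:That}, $\widehat T$ converges to $\nu$ under both hypotheses. By Lemma~\ref{lem:anti}, $\nu$ has no atoms. Hence the two distribution functions converge uniformly to the same limit. \qed

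\subsection{Proof of Theorem~\ref{th:strong}}

Now $\mu\leq t/3$ eventually and $\Theta=O(1)$. By Lemmas~\ref{lem:swap}, \ref{lem:Supper} and~\ref{lem:var}, $W$ has bounded mean and variance under $\P_1$. So there is a constant $z$ such that $\P_1[\widehat T<z]\geq1/2$ for large $n$. Thresholds above $z$ have Type-II error at least $1/2$. All other thresholds have Type-I error at least $\P_0[\widehat T>z]$. This is bounded away from zero, by \eqref{eq:That} and Lemmas~\ref{lem:var} and~\ref{lem:anti}. \qed

\section{Proofs of Upper Bounds}\label{sec:upper}

\subsection{Proof of Theorem~\ref{th:upper}}

We first show that the bound of Lemma~\ref{lem:Supper} is attained.

\begin{lemma}\label{lem:Slower}
If $t/4\leq\mu\leq t/3$, then $S_0\geq c\Theta$. If $\mu>t/3$, then $S_0\geq n^{1/18-o(1)}$.
\end{lemma}

\begin{proof}
Take $m\geq0.9n$ in the first case, and $m\geq n-n/t^2$ in the second. Under $\P^{(m)}$, let $\pi$ be optimal for $\widetilde V$. At most $0.2n+K$ of its edges lie outside $[m]\times[m]$. By Lemma~\ref{lem:typical}, on average at most $n/10$ of its edges have weight below $t_-$. So on average at least $n/2$ edges lie in $[m]\times[m]$ and have weight at least $t_-$.

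By symmetry, $(m,m)$ is such an edge with probability at least $1/(2n)$. In that case $Z$ belongs to the cell $\{w(x,y)\geq\max\{\Gamma,t_-\}\}$. By \eqref{eq:transfer},
\[
\E\bPhi(\max\{\Gamma^G_m,t_-\})\geq\frac1{3n},
\]
and then \eqref{eq:tpm} gives $\P[\Gamma^G_m\leq t_+]\geq c$. By \eqref{eq:D},
\[
\E D_m\geq c\big(\psi(t_+-\mu)-\psi(t_+)\big).
\]
By \eqref{eq:mills}, the right-hand side is at least $c\Theta s/n$ in the first case, and at least $n^{-4/9-o(1)}$ in the second. Summing over $m$ proves the lemma.
\end{proof}

Both assertions of the theorem may be checked along subsequences. So it suffices to consider four cases.

\emph{Case 1: $d\chi^2>15\log n$.} Here the union bound of \cite{PH} suffices. Since $\cL\leq e$, we have $\E_Q\sqrt\cL=1-\frac12\E_Q(\sqrt\cL-1)^2\leq e^{-\chi^2/15}$. Chernoff's bound gives
\begin{equation}\label{eq:union}
\P_0[T\geq0]+\P_1[T<0]\leq(n!+1)\big(\E_Q\sqrt\cL\big)^{nd}\leq(n!+1)\,n^{-n}\to0.
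\end{equation}
In the remaining cases $d\chi^2\leq15\log n$, and Section~\ref{sec:lower} applies.

\emph{Case 2: $\mu>t/3$.} Lemmas~\ref{lem:swap} and~\ref{lem:Slower} give $\E_1W\geq n^{1/18-o(1)}$. By \eqref{eq:crude}, $W$ has variance $O(t^4)$ under both hypotheses. By Chebyshev's inequality and \eqref{eq:That}, thresholding $\widehat T$ at $\frac12\E_1W$ has vanishing risk.

\emph{Case 3: $\mu\leq t/3$ and $\gamma_n\to\infty$.} Then $\mu\geq t/4$ and $\Theta\to\infty$, so $\E_1W\to\infty$. Both variances are bounded by Lemma~\ref{lem:var}, and the same threshold has vanishing risk.

\emph{Case 4: $\gamma_n$ is bounded.} Then $t/4\leq\mu\leq t/3$ and $\Theta\asymp1$. So $\E_1W\geq c$, and $W$ has bounded second moment under both hypotheses. Let $f$ be the identity clipped to $[-z,z]$, for a large constant $z$. By \eqref{eq:That}, for large $n$,
\[
\frac c2\leq\E_1f(\widehat T)-\E_0f(\widehat T)=\int_{-z}^z\big(\P_1[\widehat T\geq\tau]-\P_0[\widehat T\geq\tau]\big)\,\mathrm d\tau.
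\]
Hence $\RG\leq1-c/(4z)$. \qed

\subsection{Proof of Theorem~\ref{th:gauss}}

Define
\[
V^\circ=\frac1{\sqrt d}\max_\pi\sum_i\langle X_i,Y_{\pi(i)}\rangle,\qquad\Xi=\frac1{2\sqrt{nd}}\sum_i\big(\|X_i\|^2+\|Y_i\|^2-2d\big).
\]
Up to affine changes of the statistics, the GLRT rejects for large values of $V^\circ-\rho\sqrt n\,\Xi$, and the Wasserstein test rejects for large values of $V^\circ-\sqrt n\,\Xi$. Under both hypotheses $\Xi$ is centered, with variance at most $2$.

Suppose first that $d\rho^2>15\log n$. Under $\P_0$, Bernstein's inequality shows that all $\langle X_i,Y_j\rangle/\sqrt d$ are below $3\sqrt{\log n}$ with probability $1-o(1)$. Under $\P_1$, the identity permutation gives $V^\circ\geq3.5\,n\sqrt{\log n}$ with probability $1-o(1)$. So both tests have vanishing risk.

Now let $d\rho^2\leq15\log n$, and put $b=\log(nd)$. Let $P'$ be $P$ conditioned on $\{x^2\leq8b,\ y^2\leq8b\}$, and let $Q'$ be the product of its marginals. Under either hypothesis, the data for $P$ and for $P'$ can be coupled so that they agree with probability $1-O((nd)^{-3})$. By the Cauchy--Schwarz inequality, the second moments of $P'$ are within $O((nd)^{-2})$ of those of $P$.

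We check \eqref{eq:N} for $P'$, with $\kappa(x,y)=xy/\E_{P'}X^2$. The marginals of $P'$ are equal and symmetric, so $\kappa$ is centered and normalized, and $|\kappa|\leq Cb$. On the conditioning square, $|\log\cL|\leq C\rho b$. Hence the marginals of $P'$ have density $e^{O(\rho b)}$ with respect to the truncated normal law, and $|\mathrm dP'/\mathrm dQ'-1|\leq Cbt/\sqrt d$. The condition $\sqrt d\geq cb^3t^{32}$ follows from $d\geq\log^{38}n$. Finally, $\mu=\rho\sqrt d+O(n^{-2})$, and $\mu\geq0$ because $\cL(x,y)\geq\cL(x,-y)$ when $xy\geq0$.

All the lemmas therefore apply to $P'$. Under the coupling, $(V^\circ-V)/s\to0$ in probability. Since $\rho\sqrt n=o(s)$, relation \eqref{eq:That} holds. The proofs of Theorems~\ref{th:weak} and~\ref{th:strong}, and Cases 2--4 above, now give the claims for the GLRT.

After centering and division by $\sqrt n$, the Wasserstein statistic is $W/t-\Xi$, up to a term that vanishes in probability. Since $\rho\to0$, $\Xi$ converges to $\mathcal N(0,1)$ under both hypotheses. If $\mu>t/3$, the risk vanishes as in Case 2. If $\mu\leq t/3$, Lemma~\ref{lem:var} shows that the statistic is asymptotically $\mathcal N(0,1)$ under $\P_0$ and $\mathcal N(\E_1W/t,1)$ under $\P_1$. By Lemmas~\ref{lem:swap}, \ref{lem:Supper} and~\ref{lem:Slower}, this shift tends to zero, stays of order one, or diverges, according as $\Theta/t$ does.

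As in \eqref{eq:Theta}, $\log(\Theta/t)$ equals $\mu^2-\mu_{\mathsf W}^2$ times a factor between two positive constants, where $\mu_{\mathsf W}=t-\sqrt{t^2-\log n-2\log t}$. Expanding gives $\mu_{\mathsf W}^2=\mu_*^2+(\sqrt2-1)\log\log n+O(1)$, which completes the proof. \qed

\section{Conclusions and Outlook}

We located the threshold of the GLRT for unlabeled databases within a window of constant width. The score of the best alignment reveals dependence well before the alignment can be recovered, but only long after the sum test does. Several questions remain.
\begin{enumerate}
\item Our results require $d$ to be at least a fixed power of $\log n$, and we prove nothing for smaller $d$. Does the constant $3-2\sqrt2$ persist for all $d\gg\log n$? What replaces it when $d\asymp\log n$?
\item Inside the window we showed that the risk stays away from $0$ and $1$. Its limiting value remains to be found.
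\item The optimal statistic is the permanent of the matrix of pairwise likelihood ratios. Raising the entries to a power $\beta$ interpolates between the optimal test ($\beta=1$) and the GLRT ($\beta=\infty$). At what $\beta$ does the loss begin?
\end{enumerate}

\begin{thebibliography}{DWXY21}

\bibitem[Ald01]{Ald} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms}, 18:381--418, 2001.

\bibitem[BH05]{BH} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.

\bibitem[CCK13]{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41, 2013.

\bibitem[Cha06]{Cha06} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006. See also \emph{A simple invariance theorem}, preprint, 2005.

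\bibitem[Cha14]{Cha14} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[CMK18]{CMK} D.~Cullina, P.~Mittal, and N.~Kiyavash. Fundamental limits of database alignment. arXiv:1805.03829, 2018.

\bibitem[DCK23]{DCK} O.~E. Dai, D.~Cullina, and N.~Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459, 2023.

\bibitem[DFG71]{DFG} M.~H. DeGroot, P.~I. Feder, and P.~K. Goel. Matchmaking. \emph{Ann. Math. Statist.}, 42, 1971.

\bibitem[DWXY21]{DWXY} J.~Ding, Y.~Wu, J.~Xu, and D.~Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

\bibitem[EH23]{EH} D.~Elimelech and W.~Huleihel. Phase transitions in the detection of correlated databases. arXiv:2302.03380, 2023.

\bibitem[GWX26]{GWX} S.~Gong, Y.~Wu, and J.~Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

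\bibitem[HR15]{HR} A.~Hassidim and A.~Romm. An approximate law of one price in random assignment games. In \emph{ACM Conference on Economics and Computation}, 2015.

\bibitem[JWX25]{JWX} S.~Jiao, Y.~Wu, and J.~Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

\bibitem[KMB21]{KMB} A.~K. Kuchibhotla, S.~Mukherjee, and D.~Banerjee. High-dimensional CLT: Improvements, non-uniform extensions and large deviations. \emph{Bernoulli}, 27, 2021.

\bibitem[KN22]{KN} Zeynep K and B.~Nazer. Detecting correlated Gaussian databases. arXiv:2206.12011, 2022.

\bibitem[LT21]{LT} M.~Lifshits and A.~Tadevosian. Gaussian assignment process. arXiv:2107.04883, 2021.

\bibitem[Mon08]{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.

\bibitem[Mor26]{Mor} G.~Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

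\bibitem[MS20]{MS} G.~Mordant and J.~Segers. Maxima and near-maxima of a Gaussian random assignment field. arXiv:2004.14722, 2020.

\bibitem[PH23]{PH} V.~Paslev and W.~Huleihel. Testing dependency of unlabeled databases. arXiv:2311.05874, 2023.

\bibitem[Sha62]{Sha} L.~S. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Res. Logist. Quart.}, 9, 1962.

\bibitem[Tal94]{Tal} M.~Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.}, 22, 1994.

\bibitem[Wit75]{Wit} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28, 1975.

\bibitem[WXY20]{WXY} Y.~Wu, J.~Xu, and S.~H. Yu. Testing correlation of unlabeled random graphs. arXiv:2008.10097, 2020.

\end{thebibliography}
\end{document}
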